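# Proto-differentiability of responses in monotone variational inequalities, and a characterization of polyhedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The response of a variational inequality $Bu-F(x)\in N_D(x)$ is the multifunction that assigns to $u$ the vectors $B^Tx$ formed from its solutions. For $D$ polyhedral and $F$ monotone and twice differentiable, the response is shown to be proto-differentiable at every point of its graph that arises from a bounded set of solutions. No rank condition, uniqueness or second-order sufficient condition is assumed. The derivative is computed, and in general it depends on the second derivatives of $F$. Conversely, for every nonpolyhedral closed convex cone $K$, the assertion fails on $D=K^3\times\mathbb R^k$ for some $k$, some $B$ and some monotone $F$ of class $C^\infty$. It can also fail when $F$ is only $C^{1,1}$, or when $B^T\neq0$ is replaced by any nonzero matrix with a different kernel.

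**Keywords:** Proto-differentiability, monotone variational inequalities, sensitivity analysis, polyhedral cones, Lagrange multipliers, traffic equilibrium.

## 1. Introduction

An equilibrium model usually has many more variables than parameters. Its solutions form a multifunction
$$G_0(u)=\{x\in D\mid -F(u,x)\in N_D(x)\},\tag{1.1}$$
where $D\subset\mathbb R^n$ is closed and convex, $N_D$ is its normal cone, and $u\in\mathbb R^d$. For $D$ polyhedral and $F$ differentiable, Rockafellar [1, Theorem 5.6] established the proto-differentiability of the larger multifunction $G(u,z)$ in which an arbitrary vector $z\in\mathbb R^n$ is added to $-F$. He singled out the removal of these canonical perturbations $z$ as a difficulty left open.

The known ways around it restrict the problem. One can assume that $\nabla_uF$ has rank $n$, so that $u$ does the work of $z$ [2]. One can impose regularity or definiteness on the linearized problem [3], [4]. To pass from solutions to linear images of them, one can use the calculus of Benko [5], which requires that suitable solutions move at a linear rate. Monotonicity of $F$ implies none of these conditions.

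We show here that monotonicity is nevertheless enough for one part of the solution. Let $F(u,x)=F(x)-Bu$ with $B$ arbitrary, and consider the quantity $B^Tx$ conjugate to $u$. In applications this pairs demands with equilibrium costs, or resources with multipliers. If $D$ is polyhedral and $F$ is monotone and twice differentiable, then $B^TG_0$ is proto-differentiable wherever the underlying set of solutions is bounded (Theorem 3.1). At a unique solution, nonlinear parameterizations are allowed as well (Theorem 3.2).

The nearest precedent is geometric. Kiselman [6] proved that the plane shadows of a convex body in $\mathbb R^3$ with $C^{2,1}$ boundary have twice differentiable boundaries, with no assumption on curvature. Sedykh [7] showed that twice differentiability is lost in higher dimensions. In our terms these results concern unconstrained problems in which $F$ is a gradient, and Kiselman's hypothesis is $F\in C^{1,1}$. For general monotone mappings that hypothesis turns out to be insufficient (Example 5.2).

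Our main negative result concerns polyhedrality. In Rockafellar's theorem this assumption can be relaxed a great deal. The existence of the derivative uses only the proto-differentiability of $N_D$, which holds for the Lorentz and semidefinite cones, among many others. For Theorem 3.1 the situation is different: *every* nonpolyhedral closed convex cone $K$, however close to polyhedral, admits a $C^\infty$ counterexample on some $K^3\times\mathbb R^k$ (Theorem 4.1). The remaining hypotheses are tested in §5, and applications follow in §6.

## 2. Responses and Their Linearization

The *contingent cone* and the *derivative cone* of a set $S$ at $z\in S$ are the upper and lower limits of $t^{-1}(S-z)$ as $t\downarrow0$. A multifunction $R$ is *proto-differentiable* at $u$ relative to $p\in R(u)$ when these two cones agree for $\operatorname{gph}R$ at $(u,p)$. The common cone is the graph of $R'_{u,p}$ [1, Proposition 2.2].

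Unless otherwise stated, $D\subset\mathbb R^n$ is nonempty, closed and convex, $B$ is an $n\times d$ matrix, and $F$ is continuous on an open set containing $D$ and *monotone on* $D$:
$$(F(x)-F(x'))\cdot(x-x')\ge0\quad\text{for all }x,x'\in D.$$

**Definition 2.1.** Let
$$G_0(u)=\{x\in D\mid Bu-F(x)\in N_D(x)\}.\tag{2.1}$$
The *response* is the multifunction $R(u)=B^TG_0(u)$. Its *fiber* over $(u,p)$ is $\{x\in G_0(u)\mid B^Tx=p\}$.

Since $F+N_D$ is monotone, so is $R$. This gives a convenient test.

**Proposition 2.2.** *If the contingent cone to $\operatorname{gph}R$ at a point contains $(\omega,\pi)$ and $(\lambda\omega,\pi)$, where $\omega\cdot\pi>0$ and $\lambda>1$, then $R$ is not proto-differentiable there.*

**Proof.** The derivative cone of a monotone graph is monotone. But for $1<\mu<\lambda$ one has $(\mu\omega-\lambda\omega)\cdot(\mu\pi-\pi)<0$. □

We use two standard facts [8, §§2.2, 2.3]. A continuous variational inequality has a solution if the set is compact or the mapping is strongly monotone. If the mapping is monotone, the solutions form a closed convex set. The following consequence is also well known.

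**Proposition 2.3.** *In (1.1), let $F$ be continuous, let $F(u,\cdot)$ be monotone on $D$ for each $u$, and let $G_0(\bar u)$ be nonempty and bounded. Then $G_0$ has closed graph, and for $u$ near $\bar u$ its values are nonempty convex subsets of a fixed ball.*

**Proof.** Closedness follows from continuity. Take a closed ball $W$ with $G_0(\bar u)\subset\operatorname{int}W$, and let $S(u)$ be the solution set with $D\cap W$ in place of $D$. Then $S$ has closed graph and nonempty convex values, and $S(u)$ and $G_0(u)$ agree in $\operatorname{int}W$.

A convex set that meets $\operatorname{int}W$ in a nonempty compact set equals that set. Hence $S(\bar u)=G_0(\bar u)$. It follows that $S(u)\subset\operatorname{int}W$ for $u$ near $\bar u$, and then $G_0(u)=S(u)$ for the same reason. □

Following Minty [9], we parameterize $\operatorname{gph}R$ by $m=u+p$. Returning to (2.1), put
$$X(m)=\{x\in D\mid B(m-B^Tx)-F(x)\in N_D(x)\}.$$
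Thus $(u,p)\in\operatorname{gph}R$ if and only if $p\in B^TX(u+p)$.

**Proposition 2.4.** *Suppose the fiber $Q$ over $(0,0)$ is bounded and contains $0$. Then $Q=X(0)$, and $Q$ is convex. One has $|B^Tx|\le|m|$ for $x\in X(m)$. For $m$ near $0$ the sets $X(m)$ are nonempty and uniformly bounded, and their cluster points as $m\to0$ lie in $Q$.*

**Proof.** Comparing $x\in X(m)$ with the solution $0$, we get $(m-B^Tx)\cdot B^Tx\ge0$. This gives the estimate and the equation $X(0)=Q$. Now apply Proposition 2.3 to $F(x)+BB^Tx-Bm$. □

Let $x\in G_0(\bar u)$, and let $F$ be differentiable at $x$. Write $v=\bar v(x)=B\bar u-F(x)$, and let $D'=T_D(x)\cap v^\perp$ be the critical cone. The linearized problem of [1, (5.26)], without its canonical perturbation, has the solution set
$$\Lambda(x)=\{(\omega,\xi)\mid \xi\in D',\ B\omega-\nabla F(x)\xi\in N_{D'}(\xi)\}.\tag{2.2}$$

**Proposition 2.5.** *Suppose $D$ is polyhedral.*

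*(a) If $(\omega,\xi)\in\Lambda(x)$, then $x+t\xi\in D$ and $v+t(B\omega-\nabla F(x)\xi)\in N_D(x+t\xi)$ for small $t>0$.*

*(b) Every $m\in\mathbb R^d$ has the form $\omega+B^T\xi$ with $(\omega,\xi)\in\Lambda(x)$.*

**Proof.** Part (a) is the equality of the cones (5.38) and (5.42) in [1].

For (b), let $A=\nabla F(x)$. Monotonicity at points $x+t\xi$ and $x+t\xi'$ shows that $A$ is monotone on $D'$. For $\varepsilon>0$ there is therefore a point $\xi_\varepsilon\in D'$ with
$$Bm-\varepsilon\xi_\varepsilon\in(A+BB^T)\xi_\varepsilon+N_{D'}(\xi_\varepsilon).$$
Taking the inner product with $\xi_\varepsilon$ gives
$$\varepsilon|\xi_\varepsilon|^2\le m\cdot B^T\xi_\varepsilon-|B^T\xi_\varepsilon|^2\le|m|^2/4.$$
Hence $\varepsilon\xi_\varepsilon\to0$, and $Bm$ lies in the closure of the range of $A+BB^T+N_{D'}$. This range is a linear image of $\operatorname{gph}N_{D'}$, which is a finite union of polyhedral cones. It is therefore closed. Take $\xi$ corresponding to $Bm$, and $\omega=m-B^T\xi$. □

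## 3. Proto-differentiability Without Canonical Perturbations

Different points of a fiber can have different linearizations. The second derivatives of $F$ decide which of them the response follows.

**Theorem 3.1.** *Let $D$ be polyhedral, let $F$ be monotone on $D$, and let $\bar p\in R(\bar u)$. Suppose the fiber $Q$ over $(\bar u,\bar p)$ is bounded and $F$ is twice differentiable at each point of $Q$. Then $R$ is proto-differentiable at $\bar u$ relative to $\bar p$. Moreover, $\pi\in R'_{\bar u,\bar p}(\omega)$ if and only if there is an $x\in Q$ such that*
$$(\omega-\omega')\cdot(\pi-B^T\xi')\ \ge\ \tfrac12\nabla^2F(x')(\xi',\xi')\cdot(x-x')\tag{3.1}$$
*for all $x'\in Q$ and $(\omega',\xi')\in\Lambda(x')$.*

**Proof.** After translations we can assume that $\bar u=0$, $\bar p=0$ and $0\in Q$. Let $\Gamma$ be the set of pairs $(\omega,\pi)$ described by (3.1).

We show first that the contingent cone lies in $\Gamma$. Suppose
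$$t_j\downarrow0,\quad x_j\in G_0(t_j\omega_j),\quad B^Tx_j=t_j\pi_j,\quad(\omega_j,\pi_j)\to(\omega,\pi).$$
Then $x_j\in X(t_j(\omega_j+\pi_j))$, so by Proposition 2.4 we can assume $x_j\to x\in Q$. Fix $x'\in Q$ and $(\omega',\xi')\in\Lambda(x')$, and put $w'=\frac12\nabla^2F(x')(\xi',\xi')$. By Proposition 2.5(a) and Taylor's formula,
$$tB\omega'+t^2w'+o(t^2)\in(F+N_D)(x'+t\xi').$$
Monotonicity yields
$$\big[t_jB(\omega_j-\omega')-t_j^2w'+o(t_j^2)\big]\cdot(x_j-x'-t_j\xi')\ge0.$$
Divide by $t_j^2$ and use $B^Tx'=0$. The limit is (3.1).

We show next that $(\omega,\pi)\mapsto\omega+\pi$ is one-to-one on $\Gamma$. Let $(\omega_0,\pi_0)$ and $(\omega_1,\pi_1)$ in $\Gamma$ have the same sum $m$, and let $x_0,x_1\in Q$ be associated with them. The midpoint $x'=\frac12(x_0+x_1)$ belongs to $Q$. By Proposition 2.5(b) there exists $(\omega',\xi')\in\Lambda(x')$ with $\omega'+B^T\xi'=m$. With this choice (3.1) reads
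$$-|\pi_i-B^T\xi'|^2\ge w'\cdot(x_i-x'),\qquad i=0,1.$$
The right sides add up to zero. Hence $\pi_0=B^T\xi'=\pi_1$.

Finally, let $(\omega,\pi)\in\Gamma$ and $m=\omega+\pi$. For small $t>0$ choose $x_t\in X(tm)$, and set $\pi_t=B^Tx_t/t$ and $\omega_t=m-\pi_t$. Then $t(\omega_t,\pi_t)\in\operatorname{gph}R$ and $|\pi_t|\le|m|$. Every cluster point of $(\omega_t,\pi_t)$ lies in the contingent cone, hence in $\Gamma$, and has sum $m$. So $(\omega_t,\pi_t)\to(\omega,\pi)$, and $\Gamma$ lies in the derivative cone. □

When the solution is unique, the parameter may enter nonlinearly, and the formula involves first derivatives only.

**Theorem 3.2.** *In (1.1), let $D$ be polyhedral, let $F$ be continuous, and let $F(u,\cdot)$ be monotone on $D$ for each $u$. Suppose that $G_0(\bar u)=\{\bar x\}$ and*
$$F(\bar u+\omega,\bar x+\xi)=F(\bar u,\bar x)-B\omega+A\xi+O(|\omega|^2+|\xi|^2).$$
*Then $R=B^TG_0$ is proto-differentiable at $\bar u$ relative to $\bar p=B^T\bar x$. With $D'=T_D(\bar x)\cap F(\bar u,\bar x)^\perp$, one has*
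$$R'_{\bar u,\bar p}(\omega)=\{B^T\xi\mid\xi\in D',\ B\omega-A\xi\in N_{D'}(\xi)\}.\tag{3.2}$$

**Proof.** Take $\bar u=0$ and $\bar x=0$. Let $\Gamma$ be the graph defined by the right side of (3.2), and fix $(\omega',\pi')\in\Gamma$ with corresponding vector $\xi'$. By Proposition 2.5(a),
$$tB(\omega'-\omega)+O(t^2)\in F(t\omega,t\xi')+N_D(t\xi'),$$
uniformly for $\omega$ in a bounded set. For such $\omega$ the sets $G_0(t\omega)$ shrink uniformly to $\{0\}$, by Proposition 2.3. Monotonicity of $F(t\omega,\cdot)+N_D$ therefore gives
$$(\omega-\omega')\cdot(\pi-\pi')\ge-\varepsilon(t)\quad\text{for all }\pi\in t^{-1}R(t\omega),\tag{3.3}$$
where $\varepsilon(t)\to0$.

If $(\omega,\pi)$ lies in the contingent cone, use Proposition 2.5(b) to choose $(\omega',\pi')\in\Gamma$ with the same sum. In the limit (3.3) gives $-|\omega-\omega'|^2\ge0$. Thus $(\omega,\pi)\in\Gamma$.

Conversely, let $(\omega',\pi')\in\Gamma$ and $m=\omega'+\pi'$, and let $\Omega$ be the closed unit ball around $\omega'$. For small $t$, Proposition 2.3 allows us to apply Kakutani's theorem to
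$$(\omega,\pi)\mapsto\{\operatorname{proj}_\Omega(m-\pi)\}\times t^{-1}R(t\omega)$$
on the product of $\Omega$ and a large ball. A fixed point $(\omega_t,\pi_t)$ satisfies $m-\pi_t-\omega_t=\lambda_t(\omega_t-\omega')$, where $\lambda_t\ge0$, and $\lambda_t=0$ if $\omega_t\in\operatorname{int}\Omega$. Now (3.3) gives $(1+\lambda_t)|\omega_t-\omega'|^2\le\varepsilon(t)$. Hence $\omega_t\to\omega'$, eventually $\lambda_t=0$, and $\pi_t\to\pi'$. So $\Gamma$ lies in the derivative cone. □

## 4. The Necessity of Polyhedrality

**Theorem 4.1.** *Let $K\subset\mathbb R^l$ be a closed convex cone that is not polyhedral. Then for some $k$ there are a skew-symmetric matrix $A$, a convex function $g$ of class $C^\infty$, and a matrix $B$ with at most three columns, with the following property. For*
$$D=K\times K\times K\times\mathbb R^k,\qquad F(x)=Ax+\nabla g(x),$$
*the set $G_0(0)$ is bounded and contains $0$, but $R$ is not proto-differentiable at $0$ relative to $0$.*

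*Consequently, a closed convex cone $K$ is polyhedral if and only if every response with $D=K^3\times\mathbb R^k$, $k$ arbitrary, and with $F$ monotone and $C^\infty$, is proto-differentiable at all points of its graph that have bounded fiber.*

The proof rests on the following observation. Exact solutions of a skew-symmetric problem on a cone satisfy $u\cdot B^Tx=0$. Approximate solutions of size $\rho$ with residual about $1/\rho$ need not, and a residual that small can be supplied by a function that is infinitely flat at the origin. A related phenomenon occurs in singular semidefinite programs, where the relative speed of primal and dual regularization selects the limiting value [10].

**Proposition 4.2.** *Let $D$ be a closed convex cone, and let $A$ be skew-symmetric. Suppose there are sequences with $\rho_j\to\infty$, $x_j\in D$ and*
$$Bu_j-w_j\in Ax_j+N_D(x_j),\qquad|x_j|\le\rho_j^{1+o(1)},\qquad|w_j|\le\rho_j^{-1+o(1)}.\tag{4.1}$$
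*Suppose $(u_j,B^Tx_j)$ tends to $(\omega,\pi)$ for odd $j$ and to $(2\omega,\pi)$ for even $j$, where $\omega\cdot\pi>0$. Then there is a convex $g\in C^\infty$ such that, for $F=A+\nabla g$, the set $G_0(0)$ is bounded and contains $0$, and $R$ is not proto-differentiable at $0$ relative to $0$.*

**Proof.** By (4.1), $w_j\cdot x_j=u_j\cdot B^Tx_j$, and we may assume that these numbers lie between two positive constants. Both estimates in (4.1) are then equalities. Put
$$t_j=\frac1{|x_j|\log\rho_j},\quad z_j=t_jx_j,\quad\hat w_j=\frac{w_j}{|w_j|},\quad\delta_j=\hat w_j\cdot z_j>0,\quad c_j=t_j|w_j|.$$
Then $t_j\to0$, $z_j\to0$, $\delta_j=\rho_j^{o(1)}$ and $c_j=\rho_j^{-2+o(1)}$. Pass to a subsequence, retaining both limits, along which
$$\rho_j\ge2^j,\qquad|z_j|<\tfrac12,\qquad|z_j|<\tfrac12\delta_i\ \text{ for }i<j,\qquad\sum_{i>j}c_i=o(t_j^2).\tag{4.2}$$

Take a convex $\psi\in C^\infty(\mathbb R)$ with $\psi=0$ on $(-\infty,\frac12]$ and $\psi'=1$ on $[1,\infty)$. Define
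$$g(x)=\psi(|x|^2)+\sum_jc_j\delta_j\,\psi(\hat w_j\cdot x/\delta_j).$$
For each fixed $r\ge1$, the derivatives of order $r$ of the $j$th term are $O(c_j\delta_j^{1-r})=\rho_j^{-2+o(1)}$, uniformly in $x$. Thus $g$ is convex and $C^\infty$, with $\nabla g(0)=0$. In particular $0\in G_0(0)$. Every point of $G_0(0)$ satisfies $F(x)\cdot x=0$, whereas $F(x)\cdot x\ge2|x|^2$ for $|x|\ge1$. So $G_0(0)$ is bounded.

By (4.2), $\nabla g(z_j)=t_jw_j+e_j$ with $e_j=o(t_j^2)$. Setting $m_j=t_j(u_j+B^Tx_j)$, we obtain from (4.1)
$$Bm_j+e_j\in(F+BB^T+N_D)(z_j).$$
Proposition 2.4 provides a bounded sequence $z_j'\in X(m_j)$ for large $j$. By monotonicity,
$$|B^T(z_j-z_j')|^2\le e_j\cdot(z_j-z_j')=o(t_j^2).$$
The points $(m_j-B^Tz_j',B^Tz_j')$ of $\operatorname{gph}R$ therefore equal $t_j(u_j,B^Tx_j)+o(t_j)$. Proposition 2.2 completes the proof. □

The only consequence of nonpolyhedrality that we need is the next one. It belongs to the classical characterizations of Mirkil [11] and Klee [12], and we include a proof for convenience.

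**Proposition 4.3.** *If $K$ is a closed convex cone and $K+\mathbb Re$ is closed for every $e\in K$, then $K$ is polyhedral.*

**Proof.** We use induction on the dimension of $K$ modulo its lineality space, the case of dimension zero being trivial. We may factor out that space and take $K$ pointed.

For $0\ne e\in K$, the closed cone $K_e=K+\mathbb Re$ inherits the hypothesis, since $K+\mathbb Re+\mathbb Re'=K+\mathbb R(e+e')$ for $e'\in K$. By induction it is polyhedral. Its finitely many generators are feasible directions for $K$ at $e$, so $e+z\in K$ for all small $z\in K_e$.

If $K$ had infinitely many extreme rays, some of their unit generators would converge, $x_j\to e$ with $x_j\ne e$. For large $j$, the point $x_j$ would be the midpoint of $e$ and $e+2(x_j-e)\in K$. This contradicts extremality. □

Now let $K$ be nonpolyhedral. Choose $e\in K$, a vector $f\in\operatorname{cl}(K+\mathbb Re)$ outside $K+\mathbb Re$, and $c\in\operatorname{ri}K$. Define
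$$J(a,r,s)=af+re+sc,\qquad C=J^{-1}(K)\subset\mathbb R^3,\qquad h(\tau)=\min\{s\mid(\tau,1,s)\in C\}.$$
The function $h$ is convex. It is finite, because $c\in\operatorname{ri}K$ and $K$ is not a subspace. For $\tau>0$ we have $e+\tau f\notin K$. On the other hand, $f+\varepsilon c\in K+\mathbb Re$ for every $\varepsilon>0$. Hence
$$h(0)=0,\qquad h(\tau)>0\ \text{ for }\tau>0,\qquad h(\tau)=o(\tau)\ \text{ as }\tau\downarrow0.\tag{4.3}$$

To each pair $(\tau,q)$ with $\tau>0$ and $q\in\partial h(\tau)$, attach the numbers
$$\ell=\frac{h(\tau)}{\tau q}\in(0,1),\qquad\sigma=\frac{h(\tau)}\tau=\ell q,\qquad\kappa=\frac{q\tau-h(\tau)}q=(1-\ell)\tau.$$
Let $\Sigma(a,r,s)=(a,-s,-r)$ and $C'=\Sigma C^\circ$, where $C^\circ$ is the polar cone. For $r>0$, the cone $C$ is described by $s\ge rh(a/r)$. This gives the first of the following relations, and polarity gives the second:
$$(1,-\kappa,-1/q)\in N_C(1,1/\tau,\sigma),\qquad(1,-\sigma,-1/\tau)\in N_{C'}(1,1/q,\kappa).\tag{4.4}$$
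In each relation the point and the normal may be multiplied by independent positive scalars.

The two large numbers $1/\tau$ and $1/q$ may be of very different orders. We join several copies of the cones in order to balance them.

**Proposition 4.4.** *There exist a product $P$ of at most three cones, each equal to $C$ or $C'$, a subspace $L$, a matrix $B$ with at most three columns, and sequences $\rho_j\to\infty$, $x_j\in P$, $v_j\in N_P(x_j)$ and $u_j$, such that*
$$|x_j|+|v_j|=O(\rho_j),\qquad\operatorname{dist}(x_j,L)+\operatorname{dist}(v_j-Bu_j,L^\perp)\le\rho_j^{-1+o(1)},\tag{4.5}$$
*and $(u_j,B^Tx_j)\to(\omega,\pi)$ with $\omega\cdot\pi>0$.*

**Proof.** The pairs $(\tau,q)$ form a curve, parameterized continuously by $\tau+q>0$. The cluster values of $\ell$ as $\tau+q\downarrow0$ therefore form an interval in $[0,1]$. This leaves three cases. We write $x^i_r$ for coordinate $r$ in factor $i$.

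*Case 1: $\ell\to\ell_0\in(0,1)$ along some sequence.* Take $P=C\times C'\times C'$ and $\rho=1/(\tau q)$. By (4.4), the following are points and normals of the three factors:
$$\begin{aligned}
x^1&=(1,\ 1/\tau,\ \sigma),&v^1&=(1,\ -\kappa,\ -1/q),\\
x^2&=(1/\tau,\ \rho,\ 1-\ell),&v^2&=(\kappa,\ -\sigma\kappa,\ -(1-\ell)),\\
x^3&=(\sigma,\ \ell,\ \sigma\kappa),&v^3&=(1/q,\ -\ell,\ -\rho).
\end{aligned}$$
Put
$$L=\{x\mid x^1_2=x^2_1,\ x^1_3=x^3_1,\ x^3_3=0\},\qquad B^Tx=(x^1_1,x^2_3,x^3_2),\qquad u=(1,-(1-\ell),-\ell).$$
Both distances in (4.5) equal $\sigma\kappa\le1/\rho$. Furthermore,
$$\omega\cdot\pi=1-(1-\ell_0)^2-\ell_0^2=2\ell_0(1-\ell_0)>0.$$

*Case 2: $\ell\to0$.* Here $\tau h'(\tau)/h(\tau)\to\infty$, so $h(\tau)^\varepsilon=o(\tau)$ for every $\varepsilon>0$. We claim that for each $\varepsilon\in(0,\frac12)$ there are arbitrarily small $\tau_1>0$ with
$$h\big(\tau_1+h(\tau_1)^\varepsilon\big)\le2h(\tau_1).\tag{4.6}$$
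The argument is that of Borel's growth lemma. If the claim were false, each step $\tau\mapsto\tau+h(\tau)^\varepsilon$ near $0$ would increase $h^\varepsilon$ by at least $2^\varepsilon-1$ times the length of the step. Start at a small $\tau_0$, and stop at the first iterate $\tau\ge2\tau_0$. Then $\tau\le4\tau_0$ and $h(\tau)^\varepsilon\ge(2^\varepsilon-1)\tau/2$. This is impossible for small $\tau_0$.

Take such a $\tau_1$, with any $q_1\in\partial h(\tau_1)$, and put $\rho=1/h(\tau_1)$. Let
$$q_2=\min_{\tau_1<\tau\le1}\frac{h(\tau)}{\tau-\tau_1},$$
attained at $\tau_2$. By (4.6), $q_2\le2\rho^{-1+\varepsilon}$. Since $h(\tau_2)/\tau_2\le q_2$, the point $\tau_2$ tends to $0$ with $\tau_1$. Hence $q_2\in\partial h(\tau_2)$ and $q_1\le q_2$. The number $\kappa_2$ attached to $(\tau_2,q_2)$ is exactly $\tau_1$. Set
$$\mu=\frac{\tau_2}{\tau_2-\kappa_1}\le\frac1{\tau_1-\kappa_1}=q_1\rho\le2\rho^\varepsilon.$$
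In $P=C\times C'$ take
$$\begin{aligned}
x^1&=(1,\ 1/\tau_1,\ \sigma_1),&v^1&=\mu\,(1,\ -\kappa_1,\ -1/q_1),\\
x^2&=(1/\tau_1,\ 1/(\tau_1q_2),\ 1),&v^2&=\mu\kappa_1(1,\ -\sigma_2,\ -1/\tau_2),
\end{aligned}$$
and put
$$L=\{x\mid x^1_1=x^2_3,\ x^1_2=x^2_1,\ x^1_3=0\},\qquad B^Tx=x^1_1,\qquad u=1.$$
All coordinates are $O(\rho)$, since $\tau_1q_2\ge\tau_1q_1\ge1/\rho$ and $\mu/q_1\le\rho$. The choice of $\mu$ makes $v^1_1+v^2_3=u$. The two distances in (4.5) are therefore
$$\sigma_1\le q_1\le2\rho^{-1+\varepsilon}\qquad\text{and}\qquad\mu\kappa_1\sigma_2\le\mu q_2\le4\rho^{-1+2\varepsilon}.$$
Letting $\varepsilon\to0$, with $\tau_1$ chosen sufficiently small each time, we obtain (4.5) with $\omega=\pi=1$.

*Case 3: $\ell\to1$.* Near $0$, the conjugate $h^*(q)=\sup_{\tau\ge0}\{q\tau-h(\tau)\}$ is finite and also satisfies (4.3). For small positive arguments, $q\in\partial h(\tau)$ is equivalent to $\tau\in\partial h^*(q)$. Interchanging $(h,\tau,\sigma,\ell,C)$ with $(h^*,q,\kappa,1-\ell,C')$ interchanges the two relations in (4.4). Case 2 used only these relations and the behavior of $h$ near $0$, so it applies. □

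**Proof of Theorem 4.1.** Take the objects in Proposition 4.4, and let $E$ be the orthogonal projection onto $L^\perp$. Adjoin a free variable $y$, and consider the skew-symmetric mapping $(x,y)\mapsto(Ey,-Ex)$. Extend $B$ by zero rows whenever variables are adjoined.

With $y_j=-E(v_j-Bu_j)$, the points $(x_j,y_j)$ satisfy (4.1). Indeed, the two blocks of the residual have the lengths appearing in (4.5). This remains true if $u_j$, $v_j$ and $y_j$ are doubled for even $j$. The hypotheses of Proposition 4.2 thus hold on the product of $P$ and a Euclidean space.

It remains to express $C$ and $C'$ through $K$. Since the range of $J$ meets $\operatorname{ri}K$, one has $N_C(x)=J^TN_K(Jx)$ [13, Theorem 23.9]. The normal $\eta\in N_K(Jx)$ can be taken in the span of $K$. Then, since $c\in\operatorname{ri}K$,
$$|\eta|\le\text{const}\,|\eta\cdot c|\le\text{const}\,|J^T\eta|.$$

For a factor $C$, make its variable $x$ free, adjoin $(z,\eta)\in K\times\mathbb R^l$, and add the skew-symmetric mapping
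$$(x,z,\eta)\mapsto(J^T\eta,\ -\eta,\ z-Jx).$$
The two new conditions say that $\eta\in N_K(z)$ and $z=Jx$. So the added term $J^T\eta$ ranges exactly over $N_C(x)$.

For a factor $C'$, make $x$ free, adjoin $(\zeta,z,\eta)\in\mathbb R^3\times K\times\mathbb R^l$, and add the skew-symmetric mapping
$$(x,\zeta,z,\eta)\mapsto(\Sigma\zeta,\ J^T\eta-\Sigma x,\ -\eta,\ z-J\zeta).$$
The new conditions express $\Sigma x\in N_C(\zeta)$, which is equivalent to $\Sigma\zeta\in N_{C'}(x)$.

In both cases the residuals are unchanged, and the new variables can be chosen $O(\rho_j)$. If $P$ has two factors, add an idle copy of $K$. Proposition 4.2 now proves the first assertion. The second follows from it and Theorem 3.1. □

**Example 4.5.** For the Lorentz cone $K=\{(a,r,s)\mid r,s\ge0,\ rs\ge a^2\}$, one copy and one free variable suffice. On $D=K\times\mathbb R$, let $A(a,r,s,y)=(0,0,y,-s)$ and $B^Tx=a$. Then (4.1) holds with $u$ alternating between $1$ and $2$ and
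$$x=(1,\ \rho,\ 1/\rho,\ u\rho/2),\qquad w=(0,\ u/(2\rho),\ 0,\ 1/\rho).$$

## 5. Outputs, Smoothness and Boundedness

We show first that $B^Tx$ is essentially the only linear output for which a general theorem is possible.

**Theorem 5.1.** *Let $B$ and $H$ be nonzero matrices, with $B^T$ and $H$ acting on $\mathbb R^n$. The following conditions are equivalent:*

*(a) $\ker H=\ker B^T$;*

*(b) $HG_0$ is proto-differentiable at $0$ relative to $0$ whenever $D$ is polyhedral, $F$ is monotone and $C^\infty$, and $G_0(0)=\{0\}$ in (2.1).*

**Proof.** Under (a), the graphs of $HG_0$ and $B^TG_0$ are linearly isomorphic, and Theorem 3.1 gives (b).

For the converse, define on $\mathbb R^2$
$$\varphi(a,b)=a^2+b^2+\varepsilon ab\sin\log(a^2+b^2),\qquad g=\int_0^\varphi e^{-1/s}\,ds,\qquad f=\tfrac12a^2+g,$$
with $\varphi(0,0)=0$. For small $\varepsilon>0$, the function $\varphi$ is strongly convex and has a Lipschitz gradient. Its derivatives of order $r$ are $O(|(a,b)|^{2-r})$, so $g$ is $C^\infty$ and flat at $0$. Also $g$ is strictly convex with quadratic growth at infinity. Hence $\nabla f$ is a bijection.

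We take $D$ to be a plane $\{ax_1+bx_2\}$ in $\mathbb R^n$. We extend $f$ to $\mathbb R^n$ through a linear projection onto $D$, and let $F=\nabla f$.

*Suppose some $x_2\in\ker B^T$ has $Hx_2\ne0$.* Choose $x_1$ with $B^Tx_1\ne0$. The variational inequality becomes $\nabla f(a,b)=(v,0)$, where $v=u\cdot B^Tx_1$. Its second equation says that $b=\beta(a)$, the minimizer of $\varphi(a,\cdot)$, and $\beta$ is Lipschitz. Its first gives $a=v+o(v)$, and $a$ is Lipschitz in $v$ by monotonicity.

Since $\varphi(\lambda a,\lambda b)=\lambda^2\varphi(a,b)$ whenever $\log\lambda^2$ is a period of the sine, $\beta(a)/a$ is periodic in $\log a$. It vanishes exactly when $\sin\log a^2=0$. Thus it has no limit as $a\downarrow0$, and the single-valued Lipschitz mapping $HG_0$ is not directionally differentiable at $0$. For such mappings proto-differentiability is equivalent to directional differentiability [1, Theorem 4.3]. So (b) fails.

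*Suppose instead that $\ker B^T$ is properly contained in $\ker H$.* Choose $x_2\in\ker H\setminus\ker B^T$ and $x_1\notin\ker H$. Then $B^T$ is one-to-one on $D$. The graph of $HG_0$ is therefore linearly isomorphic to the product of a subspace and
$$S=\{(\nabla g(a,b),a)\mid(a,b)\in\mathbb R^2\}.$$
We have $\nabla g=e^{-1/\varphi}\nabla\varphi$ and $\nabla\varphi(0,b)=b(\varepsilon\sin\log b^2,2)$. Hence $((0,1),0)$ belongs to the contingent cone of $S$ at $0$.

If it belonged to the derivative cone, there would be points with $\nabla g(a_t,b_t)=t(0,1)+o(t)$ and $a_t=o(t)$ for all small $t$. These points tend to $0$, and flatness gives $a_t=o(|b_t|)$. The direction of the gradient then forces $\sin\log b_t^2\to0$. Its length forces $b_t^{-2}=(1+o(1))\log(1/t)$. Together these give $\sin\log\log(1/t)\to0$, which is false. □

The next examples show that the other hypotheses of Theorem 3.1 cannot be dropped. In each of them $x=(a,b)$, $D$ is polyhedral, and $B^Tx=a$.

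**Example 5.2 (a Lipschitz Jacobian is not enough).** Let $D=\mathbb R\times[-1,1]$ and
$$F(a,b)=\big(a(10+b),\ a^2(b-\theta(a))\big),$$
where $\theta$ is smooth for $a\ne0$, with $|\theta|\le1$ and $|a\theta'(a)|\le1$. On $D$, the symmetric part of $\nabla F$ has diagonal entries $10+b\ge9$ and $a^2$. Its off-diagonal entry is at most $3|a|$ in absolute value. So $F$ is monotone on $D$. The fiber over $(0,0)$ is $Q=\{0\}\times[-1,1]$. For $a\ne0$ the solutions satisfy
$$b=\theta(a),\qquad u=a(10+\theta(a)).$$

With $\theta(a)=\sin\log|a|$, the mapping $F$ is locally $C^{1,1}$, and the contingent cone contains $(9,1)$ and $(11,1)$. By Proposition 2.2, $R$ is not proto-differentiable at the origin.

With $\theta$ constant, $F$ is polynomial and $R(u)=u/(10+\theta)$. Yet $F$ and $\nabla F$ on $Q$ do not depend on $\theta$. Formula (3.1) therefore cannot be replaced by one that uses only first-order data at the solutions.

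**Example 5.3 (an unbounded fiber).** Choose two $C^\infty$ functions on $(0,\infty)$. The first, $\alpha$, is nondecreasing, equal to $s$ for $s\le\frac12$, and constant for $s\ge1$. The second, $\gamma$, is convex, equal to $1/s$ for $s\le1$, and zero for $s\ge3$. On $D=\mathbb R\times[1,\infty)$, with $s=a^2b$, put
$$F(a,b)=\big(a\,[M+\sin\log(\alpha(s)/a^2)],\ -a^4\gamma(s)\big).$$
For $s<\frac12$ this is $(a[M+\sin\log b],-a^2/b)$, so $F$ extends smoothly across $a=0$.

One has $\partial_aF_1\ge M-\text{const}$ and $\partial_bF_2=a^6|\gamma'(s)|$. The other two entries of $\nabla F$ are $O(|a|^3|\gamma'(s)|^{1/2})$, independently of $M$. For $s\le1$, this holds because both are $O(|a|/b)$. For $s\ge1$, use $\partial_bF_1=0$, $\partial_aF_2=-a^3(4\gamma+2s\gamma')$ and $\gamma\le2|\gamma'|\le2$. Thus $F$ is monotone on $D$ for large $M$.

The solutions with $a\ne0$ are given by $\gamma(s)=0$ and $u=a[M+\sin\log(\alpha(1)/a^2)]$. Proposition 2.2 again excludes proto-differentiability at the origin.

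**Example 5.4 (Theorems 3.1 and 3.2 cannot be combined).** Let $\chi(u)=e^{-1/u^2}\sin\log|u|$, with $\chi(0)=0$. On $D=\mathbb R\times[1,2]$, take
$$F(u,x)=\nabla\Big(\frac{a^2}{2b}\Big)-\Big(u,\ \chi(u)-\frac{u^2}2\Big).$$
This mapping is $C^\infty$ near $\mathbb R\times D$ and monotone in $x$. Moreover $-\nabla_uF(0,x)=B$ for all $x$, and $G_0(0)$ is a segment. The conditions in (1.1) are $a=ub$ and $\chi(u)\in N_{[1,2]}(b)$. Hence $R(u)=\{2u\}$ when $\chi(u)>0$, and $R(u)=\{u\}$ when $\chi(u)<0$.

The vector $(1,2)$ lies in the contingent cone at the origin. It is not in the derivative cone, as the values of $t$ with $\sin\log t=-1$ show.

**Example 5.5 (no monotonicity).** For $D=\mathbb R^2$ and $F(a,b)=(a,\ b^2+\chi(a)^2)$, the graph of $R$ is $\{(a,a)\mid\chi(a)=0\}$. Its contingent cone at the origin is a line, while its derivative cone is $\{0\}$.

## 6. Applications in Optimization and Equilibrium

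**Example 6.1.** Let $x\in D=\mathbb R^n_+$ be the vector of route flows in a traffic network, and let $F(x)$ be the vector of route costs. Let $B$ assign each route to its origin-destination pair. Then (2.1) is Wardrop's equilibrium condition, with demands $p=B^Tx$ and equilibrium costs $u$. All fibers are bounded.

If $F$ is monotone and twice differentiable, the multifunction $R^{-1}$ from demands to equilibrium costs is therefore proto-differentiable at every point of its graph. The costs need not be separable, symmetric or strictly monotone. For the sensitivity of the flows themselves, see [4] and [14].

**Example 6.2.** Let $\Phi:\mathbb R^n\to\mathbb R^n$ be monotone and twice differentiable, and let $f_1,\dots,f_d$ be convex and $C^3$. Consider the variational inequality for $\Phi$ under the constraints $f_i(x)+u_i\le0$. Its Kuhn-Tucker conditions have the form (2.1), with
$$D=\mathbb R^n\times\mathbb R^d_+,\qquad F(x,y)=\Big(\Phi(x)+\sum_iy_i\nabla f_i(x),\ -f(x)\Big),\qquad Bu=(0,u).$$
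Here $F$ is monotone on $D$, and $R(u)$ is the set of multiplier vectors. If the set of solutions $x$ at $\bar u$ is bounded, $R$ is proto-differentiable at $\bar u$ relative to every multiplier vector. No constraint qualification is needed, and $\Phi$ is not perturbed.

In comparing these results with earlier ones, note that the proofs in §3 never estimate the rate at which $x$ moves. There may be no linear rate. In Example 5.2 take $\theta\equiv1$, and add $b^3$ to the second component of $F$. The solution at $u=0$ is then unique, but $b\sim|a|^{2/3}$ with $a\sim u/10$. The rank condition of [2], the Lipschitz behavior in [3] and the inner calmness* of [5] all fail, while Theorem 3.1 applies.

For polynomial mappings on semialgebraic sets, the existence of the proto-derivative already follows from curve selection, whether or not $D$ is polyhedral. In that setting the contribution of Theorem 3.1 is formula (3.1), and the use of flat functions in Theorem 4.1 shows how sharply smooth data differ from polynomial data. We do not know whether fewer than three copies of $K$ always suffice in that theorem.
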